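# Learning Mixtures of Graphical Models without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a mixture of $k$ graphical models on $n$ binary variables when each component has its own unknown graph. Known efficient algorithms for dependent components need separation, rank conditions, or a shared graph. We show that none of these is necessary. A mixture can be learned to total variation distance $\epsilon$ in time $n^{O(\log(k/\epsilon))}$ if each component is a tree model, a high-temperature Ising model, or a Bayesian network consistent with a given order. Beyond this we assume only bounded degree and conditional probabilities bounded away from zero. The exponent is optimal for statistical query algorithms whenever $\epsilon\ge 1/\mathrm{poly}(k)$.

The main ingredient is a list-decoding algorithm. If a $w$ fraction of the data comes from a Markov random field at any temperature, or from a Bayesian network, it lists a model whose total squared error over all $n$ conditional probability tables is $O(\log(1/w))$.

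## 1 Mixtures, Dependence, and Learning

Heterogeneous data is often modeled as a mixture in which each subpopulation has its own pattern of dependencies. Mixtures of trees [MJ00] and of Bayesian networks [TMCH98] were proposed for this purpose more than twenty-five years ago, and they are usually fit by local search. A single sparse graphical model can be learned in polynomial time [CL68, Bre15, KM17]. A mixture can be learned from polynomially many samples if exponential time is allowed [ABM18]. *Can such a mixture be learned efficiently when nothing is assumed about how its components relate to one another?*

This leads to three more specific questions:

- Do the components need to be distinguishable, or their graphs similar?
- How must the running time depend on the number of components?
- What can be learned about one component when the rest of the data is arbitrary?

We answer these questions for three standard families. Fix constants $d\ge1$, $\delta\in(0,1/4]$ and $\gamma\in(0,1)$. An Ising model is a distribution on $\{\pm1\}^n$ proportional to $\exp(\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j)$, with $J$ symmetric. Call a distribution *admissible* if it is one of the following:

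- **(a)** a Bayesian network consistent with the order $1,\dots,n$, with in-degree at most $d$;
- **(b)** an Ising model of maximum degree at most $d$ that satisfies the high-temperature condition $\sum_j|J_{ij}|\le1-\gamma$ for all $i$;
- **(c)** an Ising model on a forest of maximum degree at most $d$, with no high-temperature condition.

We also require that each variable take each value with probability at least $\delta$, given its parents in case (a) and given all other variables in cases (b) and (c). All graphs are unknown.

**Theorem 1.** *Let $D=\sum_{j=1}^k w_jP^{(j)}+\tau D'$, where each $P^{(j)}$ is admissible and $D'$ is an arbitrary distribution. Given $k$, $\epsilon\in(0,1/2]$ and samples from $D$, there is an algorithm that runs in time $n^{O(\log(k/\epsilon))}$ and, with probability at least $0.9$, outputs a distribution $Q$ with*
$$\mathrm{TV}(D,Q)\le\epsilon+\sqrt{2\tau}.$$

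The case $\tau=0$ is the usual mixture learning problem. The output $Q$ need not be a mixture of $k$ admissible models, but it can be approximately sampled and evaluated within the same time bound.

The algorithm finds each component separately, treating the others as corruptions. This step needs no assumption on the temperature.

**Theorem 2.** *Let $P$ be either a Bayesian network as in (a), or any binary Markov random field of maximum degree at most $d$ whose single-variable conditional probabilities are at least $\delta$. Let $p_i(x)$ be the conditional mean of $x_i$ given its parents or its neighbors, respectively. Suppose $D\ge wP$ pointwise, where $w\le1/3$. Given $w$ and samples from $D$, there is an algorithm that runs in time $n^{O(\log(1/w))}$ and, with probability at least $1/2$, outputs a list containing a tuple of functions $(\mu_1,\dots,\mu_n)$, each depending on at most $d$ variables, with*
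$$\sum_{i=1}^n\|\mu_i-p_i\|_\infty^2=O(\log(1/w)).$$

To see the idea, take $P$ to be a Bayesian network. Suppose we had a sequential predictor whose KL divergence from $P$ is $O(\log(1/w))$. Each error it makes on a conditional mean uses up part of this budget. So along one sample from $P$, its $n$ predictions evaluate the $n$ unknown tables with total squared error $O(\log(1/w))$. The bits of the sample evaluate the same tables with total squared error $\Theta(n)$.

With the predictions as labels, $O(\log n)$ samples from $P$ suffice to read off every table. That is few enough that we can guess which samples came from $P$. The main work is to obtain the predictor.

### 1.1 Interpretation of the List-Decoding Error

The error in Theorem 2 does not tend to zero, and it cannot in general, because overlapping components need not be identifiable. What matters is that it does not grow with $n$. For admissible $P$, it lets us construct a model $\mu$ for which $\log(P/\mu)$ is a constant-degree polynomial of typical size $O(\log(1/w))$. Then $\sqrt{P/\mu}$ is close to a polynomial of logarithmic degree, and the remaining error can be removed by convex optimization.

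### 1.2 Implications of Theorem 1

For fixed $k$ and $\epsilon$ the algorithm runs in polynomial time. We know of no earlier polynomial-time algorithm even for two arbitrary components of type (b). For polynomially many components and inverse polynomial error, the algorithm runs in quasi-polynomial time.

Family (a) includes time-inhomogeneous Markov chains of order $d$. It also includes sequence models in which each symbol depends on $d$ unknown and arbitrarily distant earlier symbols. Families (a) and (c) both allow long-range correlations. Mixtures of trees are sum-product networks whose structure is unknown and whose depth is unbounded.

### 1.3 Lower Bound

A statistical query algorithm with tolerance $\xi$ accesses $D$ only by requesting $\mathbb E_D\phi$, to within $\xi$, for functions $\phi$ with values in $[-1,1]$.

**Proposition 2.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $2\le k\le 2^{\sqrt n/100}$. No statistical query algorithm with at most $n^{c\log k}$ queries of tolerance $n^{-c\log k}$ learns every mixture of $k$ admissible distributions to total variation distance $0.4$ with probability $1/2$.*

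The hard components are product distributions, so the bound applies to each of the three families. It is a variant of known parity-based bounds [BFJ+94, CM19], adapted to probabilities bounded away from zero.

### 1.4 Future Directions

Theorem 1 leaves out low-temperature models on graphs with cycles. Theorem 2 applies to them, but a small change in their parameters can change the distribution completely. We also do not handle trees of unbounded degree, or general Bayesian networks with different unknown orders. Finally, the exponent depends on $\delta$, because a few samples must exhibit every local configuration. Removing this dependence would require a way to learn the tables at rare configurations.

### 1.5 Related Work

**Mixtures with Independent Coordinates.** Feldman, O'Donnell and Servedio [FOS08] learn mixtures of $k$ product distributions in time $(n/\epsilon)^{O(k^3)}$. Chen and Moitra [CM19] reduce the exponent of $n$ to $O(k^2)$. For spherical Gaussians, quasi-polynomial algorithms without separation are known [DK20, GKL24]. These results rely on independence within each component.

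**Mixtures with Dependent Coordinates.** The closest work is that of Anandkumar, Hsu, Huang and Kakade [AHHK12] on mixtures of trees. They need rank conditions, small separators in the union of the graphs, and a variable that is isolated in every component. Gordon, Mazaheri, Rabani and Schulman [GMRS23] treat Bayesian networks on a known common graph, under a separation condition and in time exponential in $k$. Kausik, Tan and Tewari [KTT23] treat Markov chains under mixing and separation assumptions. These papers recover the components, whereas Theorem 1 recovers only the distribution. Aden-Ali and Ashtiani [AA20] bound the sample complexity of tree-structured sum-product networks of known structure, without an efficient algorithm.

**Robust Estimation.** List-decodable estimation was developed in [CSV17]. For spherical Gaussians, squared error $O(\log(1/w))$ is attainable in quasi-polynomial time [DKS18]. Theorem 2 attains the same order of error for graphical models. The robust algorithms for Bayesian networks [CDKS18] and Ising models [DKSS21] tolerate a small fraction of outliers, and assume a known graph or high temperature, respectively.

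**Techniques.** That a bounded KL divergence limits cumulative prediction error goes back to Solomonoff [Sol78]. Sharan, Kakade, Liang and Valiant [SKLV18] use this accounting to show that ignorance of a hidden state costs only logarithmic total error, regardless of mixing. We use it with the component label as the hidden state. We also use the first-order optimality condition for mixture likelihoods [Lin83], sum-of-squares densities [RC21], and Besag's device of conditioning on the complement of an independent set [Bes74].

## 2 Proof Sketch of Theorem 2

Write $L=\log(1/w)$ and consider a Bayesian network $P$. Suppose we have a crude guess $\mu$ whose tables have total squared error $\Lambda$. Then $P\approx g^2\mu$ for some polynomial $g$ of degree $O(\Lambda)$.

We maximize the likelihood of the data over all densities $G\mu$ in which $G$ is a sum of squares of such polynomials. At the optimum, $\mathbb E_D[g^2/G]=O(1)$. The integrand is nonnegative, so the corruptions cannot cancel the contribution of $P$, and $\mathbb E_P[g^2/G]=O(1/w)$. It follows that $G\mu$ is within KL divergence $O(L)$ of $P$. Thus the quality of the guess determines the running time, but not the quality of the predictor.

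Next we draw $r=O(\log n)$ samples, label them with the predictor, and fit each table to the labels. With probability $w^r=n^{-O(L)}$ all of the samples come from $P$, and then the new tables have total squared error $O(L)$.

To obtain a crude guess, we add one variable at a time. A trivial table for the new variable increases the error by at most $1$, and the procedure above brings it back down. A selection step keeps the list of guesses from growing.

For a random field, we predict a sparse random set of variables given all the others. If variables are chosen at rate $\rho$, we see a $\rho$ fraction of the table errors, but only a $\rho^2$ fraction of the edges that our guess has missed. This gives a contraction when $\rho$ is a small constant.

## 3 Definitions and Notation

Throughout, $n\ge2$, logarithms are natural, $b=1-2\delta$, $\alpha=\delta^{2d}$, and $L=\log(1/w)\ge1$. Constants depend only on $d,\delta,\gamma$. Running times count samples and arithmetic operations. Polynomials on $\{\pm1\}^n$ are written in multilinear form.

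A *table* is a function $f:\{\pm1\}^n\to[-b,b]$, together with a set $\Gamma(f)$ of at most $d$ coordinates that determine it. A *profile* of length $t$ is a tuple $\mu=(\mu_1,\dots,\mu_t)$ of tables with $i\notin\Gamma(\mu_i)$. For a profile $p$ of length at least $t$, set
$$\Delta(\mu,p)=\sum_{i\le t}\|\mu_i-p_i\|_\infty^2 .$$
A profile is *directed* if $\Gamma(\mu_i)\subseteq[i-1]$ for all $i$. We identify a directed profile with the Bayesian network $\mu(x)=\prod_i(1+x_i\mu_i(x))/2$.

The distributions in Theorem 2 satisfy
$$P(x_S=z)\ge\delta^{|S|}\quad\text{for all } S\subseteq[n],\ z\in\{\pm1\}^S. \tag{1}$$
To see this, reveal the variables of $S$ in increasing order. Each conditional probability is an average of probabilities that are at least $\delta$.

We prove Theorem 2 in a slightly more general form, which we need for trees.

**Definition 1.** Let $p$ be a profile of length $n$. The pair $(P,p)$ is

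- an *undirected target* if $P$ is positive and $\mathbb E_P[x_i\mid x_{-i}]=p_i(x)$ for all $i$;
- a *directed target* if $p$ is directed, $P$ satisfies (1), and $\mathbb E_p(P/p)^4\le1/w$.

When the target is directed, all profiles we consider are directed. A Bayesian network is a directed target with $P=p$.

For a distribution $P$ on a bit sequence $y$, possibly conditioned on other variables $u$, we write $P_i=\mathbb E_P[y_i\mid u,y_{<i}]$. For two $\pm1$ bits with means $a$ and $a'$, Pinsker's inequality and the $\chi^2$ bound give
$$\tfrac12(a-a')^2\le \mathrm{KL}(a\,\|\,a')\le\frac{(a-a')^2}{1-a'^2}. \tag{2}$$

## 4 Predicting Well from a Crude Guess

The first two lemmas show that nearby models differ by the square of a low-degree polynomial.

**Lemma 1.** *Let $P,\mu$ be distributions on bit sequences whose conditional means lie in $[-b,b]$ and satisfy $\sum_i(P_i-\mu_i)^2\le\Lambda$ along every sequence. Then $\mathbb E_\mu(P/\mu)^\theta\le e^{O(\Lambda)}$ for $|\theta|\le6$. Consequently, $\mathbb E_\mu e^{6|\log(P/\mu)|}\le2e^{O(\Lambda)}$.*

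*Proof.* We have $P/\mu=\prod_i(1+z_i)$, where $z_i=y_i(P_i-\mu_i)/(1+y_i\mu_i)$. Here $1+z_i\in[\delta,1/\delta]$, $|z_i|\le|P_i-\mu_i|/(2\delta)$, and $\mathbb E_\mu[z_i\mid y_{<i}]=0$. Taylor's theorem gives $(1+z_i)^\theta\le1+\theta z_i+O(z_i^2)$. Hence $\mathbb E_\mu[(1+z_i)^\theta\mid y_{<i}]\le e^{C(P_i-\mu_i)^2}$ for a constant $C$. So $\prod_{j\le i}(1+z_j)^\theta e^{-C(P_j-\mu_j)^2}$ is a supermartingale starting at $1$, which proves the first claim. For the second, add the bounds for $\theta=6$ and $\theta=-6$. ∎

**Lemma 2.** *Let $f$ be a polynomial of degree at most $d+1$ with $\|f\|_\infty=O(n)$. For $m\ge1$, let $g=\sum_{j\le m}(f/2)^j/j!$. Then $g$ has degree $O(m)$, its coefficient vector has Euclidean norm $n^{O(m)}$, and for every distribution $\mu$,*
$$\mathbb E_\mu(e^{f/2}-g)^2\le4^{-m}\,\mathbb E_\mu e^{2|f|}.$$

*Proof.* By Parseval's identity, the coefficient norm is at most $\|g\|_\infty\le n^{O(m)}$. Pointwise, $|e^{f/2}-g|\le\sum_{j>m}2^{-j}|f|^j/j!\le2^{-m}e^{|f|}$. ∎

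The next lemma finds one sum of squares that dominates all the others on the data. We prove it in Appendix A.

**Lemma 3.** *Let $D,\nu$ be distributions from which we can sample. Let $\Phi$ be a given map into $\mathbb R^N$ with $\|\Phi\|_2^2\le M$, and let $\eta,\lambda,\beta\in(0,1]$. Call $G'=\eta+\sum_j\langle c_j,\Phi\rangle^2$ feasible if*
$$\sum_j\Big(\mathbb E_\nu\langle c_j,\Phi\rangle^2+3\lambda\|c_j\|_2^2\Big)\le1 .$$
*In time $\mathrm{poly}(N,M,1/\eta,1/\lambda,1/\beta)$ we can find $G=\eta+\Phi^\top S\Phi$, with $S\succeq0$, such that with probability at least $1-\beta$,*
$$G\le1+M/\lambda,\qquad \mathbb E_\nu G\le1+\eta,\qquad \mathbb E_D[G'/G]\le1+\eta\ \text{ for every feasible }G'.$$

We can now build the predictor. The error bound below does not involve $\Lambda$.

**Proposition 1.** *Let $u,y$ be disjoint blocks of coordinates, and let $D\ge wP$. Let $\mu(y\mid u)$ be a known model and $p(y\mid u)$ an unknown one, whose conditional means $\mu_i,p_i$ are tables depending only on $(u,y_{<i})$. Suppose that for a known $\Lambda\ge1$,*
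$$\sum_i\|p_i-\mu_i\|_\infty^2\le\Lambda,\qquad \mathbb E_{y\sim\mu(\cdot\mid u)}\Big(\frac{P(y\mid u)}{\mu(y\mid u)}\Big)^2\le e^\Lambda\ \text{ for all }u .$$
*Let $\kappa=\mathbb E_P\log\frac{P(y\mid u)}{p(y\mid u)}$. There is a randomized procedure that takes $(u,y)$, uses fresh samples from $D$ and time $n^{O(\Lambda)}$, and outputs labels $\hat q_i\in[-1,1]$. When $(u,y)\sim P$, they satisfy*
$$\mathbb E\sum_i(\hat q_i-P_i)^2\le4\kappa+8L+30 .$$

*Proof.* The function $f=\log(p/\mu)$ is a sum of terms that each depend on at most $d+1$ bits, and $\|f\|_\infty=O(n)$. By Lemmas 1 and 2, there is a polynomial $g$ of degree $O(\Lambda)$ whose error $\sigma=\sqrt{p/\mu}-g$ satisfies $\mathbb E_\mu[\sigma^2\mid u]\le e^{-\Lambda}$ for every $u$. In particular, $\mathbb E_\mu[g^2\mid u]\le4$. By Cauchy–Schwarz and the second hypothesis, $\mathbb E_P|\sigma|\le1$.

Apply Lemma 3 with $\nu(u,y)=D(u)\mu(y\mid u)$, $\eta=1$ and $\beta=1/n$. Let $\Phi$ list the monomials up to the degree bound for $g$. Take $\lambda=n^{-O(\Lambda)}$ small enough that the coefficient vector $c$ of $g$ has $3\lambda\|c\|_2^2\le4$. Then $1+g^2/8$ is feasible.

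Suppose the lemma succeeds, and let $Z(u)=\mathbb E_\mu[G\mid u]$. Since $D\ge wP$,
$$\mathbb E_P\frac{1+g^2}{G}\le\frac{16}{w},\qquad \mathbb E_PZ\le\frac2w .$$
Define $q(y\mid u)=G(u,y)\mu(y\mid u)/Z(u)$. We have $p/\mu=(g+\sigma)^2\le2(1+g^2)(1+\sigma^2)$ and $\log(1+\sigma^2)\le|\sigma|$. By Jensen's inequality,
$$\mathbb E_P\log\frac pq\le\log2+\mathbb E_P|\sigma|+\log\mathbb E_P\frac{1+g^2}{G}+\log\mathbb E_PZ\le2L+6 .$$
The chain rule for KL divergence and (2) now give
$$\mathbb E_P\sum_i(q_i-P_i)^2\le2\,\mathbb E_P\log\frac{P(y\mid u)}{q(y\mid u)}\le2\kappa+4L+12 .$$

It remains to compute $q_i=\mathbb E_\mu[y_iG\mid u,y_{<i}]/\mathbb E_\mu[G\mid u,y_{<i}]$. We estimate both expectations by sampling $y_{\ge i}$ from $\mu$. Since $1\le G\le n^{O(\Lambda)}$, a total of $n^{O(\Lambda)}$ draws gives an estimate $\hat q_i\in[-1,1]$ with mean squared error at most $1/n$. The event that Lemma 3 fails contributes at most $4n\beta=4$. The total is at most $2(2\kappa+4L+12)+2+4$. ∎

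## 5 List Decoding

Throughout this section, $(P,p)$ is a target and $D\ge wP$. We first describe two procedures that use a few samples from $P$ itself.

### 5.1 Refining a Profile

**Lemma 4.** *There is a constant $C_1$ for which the following holds. Let $\rho\le1/(6d)$, $r\ge C_1\rho^{-1}\log n$ and $\Lambda\ge L$. Suppose we are given a profile $\mu$ of length $t$ with $\Delta(\mu,p)\le\Lambda$, independent samples $x^1,\dots,x^r$ from $P$, and sample access to $D$. In time $r\,n^{O(\Lambda)}$ we can find a profile $\mu'$ of length $t$ such that, with probability at least $1/2$,*
$$\Delta(\mu',p)\le C_1(\rho\Lambda+L/\rho).$$

*Proof.* We label each sample using Proposition 1, and then fit the tables to the labels.

*Labels for a directed target.* Take $u$ empty and $y=x_{\le t}$. By Jensen's inequality, the bound $\mathbb E_p(P/p)^4\le e^L$ passes to the marginals on $x_{\le t}$, and it implies $\kappa\le L$. By Cauchy–Schwarz and Lemma 1,
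$$\mathbb E_\mu(P/\mu)^2=\mathbb E_p\big[(P/p)^2(p/\mu)\big]\le e^{L/2}\big(\mathbb E_\mu(p/\mu)^3\big)^{1/2}\le e^{O(\Lambda)} .$$
So Proposition 1 applies with parameter $O(\Lambda)$. The chain rule and (2) also give $\mathbb E_P\sum_{i\le t}(P_i-p_i)^2\le2\kappa$. Hence the labels $\hat q^s_i$ of $x^s$ satisfy
$$\mathbb E\sum_{i\le t}(\hat q_i^s-p_i(x^s))^2=O(L).$$
In this case, call every index $s$ *usable* for every pair $(i,S)$ with $S\subseteq[i-1]$.

*Labels for an undirected target.* Independently for each $s$, choose $U_s\subseteq[t]$ by including each index with probability $\rho$. Let
$$I_s=\{i\in U_s:\Gamma(\mu_i)\cap U_s=\emptyset\}.$$
Take $y=x_{I_s}$, and let $u$ consist of all other coordinates. For $i\in I_s$, the table $\mu_i$ depends only on $u$. These tables therefore define a product model $\mu(y\mid u)$.

Call $i\in I_s$ *good* if $\Gamma(p_i)\cap I_s=\emptyset$, and *bad* otherwise. As the unknown model in Proposition 1, use the product model with mean $p_i$ at good indices and mean $\mu_i$ at bad ones.

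Let $e_i=\|p_i-\mu_i\|_\infty$. Since $P_i=\mathbb E_P[p_i(x)\mid u,y_{<i}]$, we have $P_i\in[-b,b]$ and $|P_i-\mu_i|\le e_i$. So by Lemma 1, Proposition 1 applies with parameter $O(\Lambda)$. At good indices $P_i=p_i$, and thus (2) gives $\kappa=O(\sum_{i\text{ bad}}e_i^2)$. Each index is bad with probability at most $d\rho^2$. Therefore
$$\mathbb E\sum_{i\in I_s\text{ good}}(\hat q_i^s-p_i(x^s))^2=O(\rho^2\Lambda+L).$$
In this case, for $S\subseteq[n]\setminus\{i\}$, call $s$ *usable* for $(i,S)$ if $i\in I_s$ and $S\cap I_s=\emptyset$.

*Fitting.* For each $i\le t$, let $\mu_i'$ minimize
$$\mathrm{err}_i(f)=\sum_{s\text{ usable for }(i,\Gamma(f))}(f(x^s)-\hat q_i^s)^2$$
over all tables $f$ allowed in position $i$. To find it, enumerate $\Gamma(f)$, average the labels for each configuration, and clip to $[-b,b]$.

In both cases, $\mathbb E\sum_i\mathrm{err}_i(p_i)=O(r(\rho^2\Lambda+L))$. By Markov's inequality, the sum is at most four times its expectation with probability at least $3/4$.

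Now fix $i$, an allowed set $S$ with $|S|\le2d$, and a configuration $z$. By (1), the probability that $s$ is usable for $(i,S)$ and $x_S^s=z$ is at least $\rho(1-\rho)^{3d}\alpha\ge\rho\alpha/2$. There are $n^{O(1)}$ triples $(i,S,z)$. By a Chernoff bound, with probability at least $3/4$ each triple has at least $r\rho\alpha/4$ such indices $s$.

Suppose both events hold. Take $S=\Gamma(\mu_i')\cup\Gamma(p_i)$, and let $z$ be a configuration at which $|\mu_i'-p_i|$ is largest. An index usable for $(i,S)$ appears in both $\mathrm{err}_i(\mu_i')$ and $\mathrm{err}_i(p_i)$. Hence
$$\frac{r\rho\alpha}{4}\|\mu_i'-p_i\|_\infty^2\le2\,\mathrm{err}_i(\mu_i')+2\,\mathrm{err}_i(p_i)\le4\,\mathrm{err}_i(p_i).$$
Summing over $i$ proves the lemma. ∎

### 5.2 Selecting from a List

For a profile $\mu$ of length $t$, let $\ell_\mu(x)=\sum_{i\le t}(x_i-\mu_i(x))^2$.

**Lemma 5.** *There is a constant $C_2$ for which the following holds. Suppose a list of $R$ profiles of length $t$ contains $\mu^*$ with $\Delta(\mu^*,p)\le\Lambda$. Let $\hat\mu$ be the member with the smallest average loss $\ell_\mu$ on $r\ge C_2\log n$ independent samples from $P$. With probability at least $1/2$,*
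$$\Delta(\hat\mu,p)\le C_2\big(\Lambda+L+(\log R)/r\big).$$

*Proof.* Fix $\mu$, and let $a_i=\mu_i-p_i$, $V_\mu=\sum_{i\le t}a_i^2$ and $Z_\mu=\sum_{i\le t}a_i(x_i-p_i)$. Then $\ell_\mu-\ell_p=V_\mu-2Z_\mu$, where $\ell_p$ uses the first $t$ tables of $p$. With $c=1/(8(4d+1))$, we claim that for either sign,
$$\mathbb E_P\exp\big(c(\pm4Z_\mu-V_\mu)\big)\le e^L. \tag{3}$$
We use Hoeffding's lemma: if $x_i$ is a bit with mean $p_i$ and $a_i$ is fixed, then $\mathbb E\exp(\pm a_i(x_i-p_i)/2-a_i^2/8)\le1$.

For a directed target, applying this one variable at a time gives $\mathbb E_p\exp((\pm4Z_\mu-V_\mu)/8)\le1$. By Cauchy–Schwarz,
$$\mathbb E_P\exp\big((\pm4Z_\mu-V_\mu)/16\big)\le\big(\mathbb E_p(P/p)^2\big)^{1/2}\le e^L.$$
Since $c\le1/16$, Jensen's inequality gives (3).

For an undirected target, join each $i\in[t]$ to the elements of $(\Gamma(\mu_i)\cup\Gamma(p_i))\cap[t]$. Every subgraph has average degree at most $4d$, so this graph is $(4d+1)$-colorable. Condition on all variables outside one color class. The bits in the class are then independent with means $p_i$, and their coefficients $a_i$ are fixed. So Hoeffding's bound applies to the terms of each class. Hölder's inequality over the classes gives (3).

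Use bars for averages over the $r$ samples, and let $W=(L+\log(8R)/r)/c$. By (3), Markov's inequality and a union bound, with probability at least $3/4$ every member of the list satisfies $4|\bar Z_\mu|\le\bar V_\mu+W$. On this event,
$$\tfrac12(\bar V_\mu-W)\le\bar\ell_\mu-\bar\ell_p\le\tfrac12(3\bar V_\mu+W).$$
Comparing $\hat\mu$ with $\mu^*$ gives $\bar V_{\hat\mu}\le3\Lambda+2W$.

By (1) and a Chernoff bound, with probability at least $3/4$ every configuration of at most $2d$ variables appears in at least $r\alpha/2$ samples. Then $\bar V_{\hat\mu}\ge(\alpha/2)\Delta(\hat\mu,p)$, which completes the proof. ∎

### 5.3 Proof of Theorem 2

We prove the theorem for every target. We may assume $C_1,C_2\ge1$. Set
$$\rho=\min\Big\{\frac1{6d},\frac1{4C_1C_2}\Big\},\qquad \Lambda=2C_2\Big(\frac{C_1}{\rho}+5\Big)L,\qquad R=\lceil2w^{-r}\log(4n)\rceil .$$
Here $r=O(\log n)$ is chosen large enough for Lemmas 4 and 5, and so that $R\le w^{-2r}$.

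Start with a list containing only the empty profile. For $t=1,\dots,n$, do the following.

1. **Extend.** Append the zero table to every profile in the list.
2. **Refine.** For each profile, run the procedure of Lemma 4 with parameter $2\Lambda$ a total of $R$ times. Each run uses $r$ fresh samples from $D$ in place of the samples from $P$. This produces at most $R^2$ candidates.
3. **Select.** Run the procedure of Lemma 5 on the candidates $R$ times, each with $r$ fresh samples from $D$. The $R$ winners form the new list.

Since $D\ge wP$, we may regard each sample from $D$ as drawn from $P$ with probability $w$. Thus, on a valid input, each run meets the guarantee of its lemma with probability at least $w^r/2$. All $R$ runs fail with probability at most $1/(4n)$.

We claim that after each round the list contains a profile within distance $\Lambda$ of $p$. Suppose this holds before round $t$. After step 1, that profile is within $\Lambda+1\le2\Lambda$. After step 2, some candidate is within $C_1(2\rho\Lambda+L/\rho)$. Since $\log(R^2)/r\le4L$, some winner of step 3 is within
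$$C_2\big(2C_1\rho\Lambda+C_1L/\rho+5L\big)\le\Lambda/2+\Lambda/2=\Lambda .$$
The total failure probability is at most $2n/(4n)=1/2$. Since $\Lambda=O(L)$ and $R=n^{O(L)}$, the running time is $n^{O(L)}$. ∎

## 6 From Lists to Densities

We use two standard facts about an Ising model $\mu$ with bounded fields and $\max_i\sum_j|J_{ij}|\le1-\gamma$.

- **Concentration** [Kül03]. If flipping $x_i$ changes $\varphi$ by at most $c_i$, then $\mu(|\varphi-\mathbb E_\mu\varphi|\ge s)\le2\exp(-\Omega(s^2/\sum_ic_i^2))$.
- **Sampling and counting** [BD97, JVV86]. In randomized time $\mathrm{poly}(n,1/\beta)$, we can sample from $\mu$ to total variation distance $\beta$, and approximate its normalizing constant to within a factor $1\pm\beta$ with probability $1-\beta$.

A *reference* is either such an Ising model, or the Bayesian network of a directed profile in some order of the variables.

### 6.1 Finding a Reference for Each Component

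**Lemma 6.** *Let $P$ be admissible and $D\ge wP$. In time $n^{O(L)}$ we can produce a list of references which, with probability at least $1/4$, contains a $\mu$ with the following property. The function $f=\log(P/\mu)$ is a polynomial of degree at most $d+1$, with $\|f\|_\infty=O(n)$ and $\mathbb E_\mu e^{2|f|}\le e^{O(L)}$.*

*Proof.* We run all three procedures below and merge their lists. In each case $\log P$ and $\log\mu$ are polynomials of degree at most $d+1$ and size $O(n)$. So only the exponential moment needs proof.

*Case (a).* Use the directed list from Theorem 2, and apply Lemma 1.

For the other two cases, start from the undirected list. For each profile in it, let $\hat h_i$ and $\hat J_{ij}$ be the constant term and the coefficient of $x_j$ in $\operatorname{artanh}\mu_i$. Each row of $\hat J$ has at most $d$ nonzero entries. We have $\operatorname{artanh}p_i=h_i+\sum_jJ_{ij}x_j$, and $\operatorname{artanh}$ is Lipschitz on $[-b,b]$. By Parseval's identity, the accurate member of the list satisfies
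$$\|\hat h-h\|_2^2+\|\hat J-J\|_F^2=O(L). \tag{4}$$
We apply the following steps to every member, and analyze them for this one.

*Case (b).* Project each row of $\hat J$ onto the $\ell_1$ ball of radius $1-\gamma$. This creates no new nonzero entries and preserves (4). Then replace both $\hat J_{ij}$ and $\hat J_{ji}$ by whichever is smaller in absolute value. This preserves the row constraints and at most doubles the squared error.

The resulting Ising model $\mu$ is a reference. We have $f=\varphi-\log\mathbb E_\mu e^\varphi$, where
$$\varphi=\sum_i(h_i-\hat h_i)x_i+\sum_{i<j}(J_{ij}-\hat J_{ij})x_ix_j .$$
Each variable appears in at most $2d+1$ terms of $\varphi$. By Cauchy–Schwarz and (4), the changes $c_i$ caused by single flips satisfy $\sum_ic_i^2=O(L)$. Concentration then gives $\mathbb E_\mu e^{2|\varphi-\mathbb E_\mu\varphi|}\le e^{O(L)}$. This also implies $0\le\log\mathbb E_\mu e^\varphi-\mathbb E_\mu\varphi\le O(L)$, and the bound on $f$ follows.

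*Case (c).* Here we use (4) only to choose an order. Let $E$ be the true forest. Let $T$ be a maximum spanning tree for the weights $\hat J_{ij}^2$, $i<j$. Since $E$ extends to a spanning tree, $\sum_{e\in E\setminus T}\hat J_e^2\le\sum_{e\in T\setminus E}\hat J_e^2$. Since $J_e=0$ on $T\setminus E$,
$$\sum_{e\in E\setminus T}J_e^2\le2\sum_{e\in E\setminus T}(J_e-\hat J_e)^2+2\sum_{e\in T\setminus E}(J_e-\hat J_e)^2=O(L). \tag{5}$$

Let $\bar p$ be the product of the marginals of $P$ on the connected components of $E\cap T$. Each component is a subtree of $E$, so its marginal is Markov on that subtree and can be factored from any root. Therefore $\bar p$ is given by a directed profile in a top-down order of $E$, and also in a top-down order of $T$.

First compare $P$ and $\bar p$ in the order of $E$. Their tables differ only at a vertex $i$ whose edge to its parent $j$ lies outside $T$. There the tables are $\mathbb E_P[x_i\mid x_j]$ and $\mathbb E_Px_i$. Since $E$ is a forest, $\mathbb E_P[x_i\mid x_j]=\tanh(a+J_{ij}x_j)$ for some number $a$, so the difference is at most $2|J_{ij}|$. By (5) and Lemma 1, the function $f_1=\log(P/\bar p)$ satisfies $\mathbb E_{\bar p}e^{6|f_1|}\le e^{O(L)}$.

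It follows that $(P,\bar p)$ is a directed target in the order of $T$, once $w$ is decreased to a suitable $e^{-O(L)}$. Run the directed algorithm of Section 5.3 in this order. With probability at least $1/2$, its list contains a $\mu$ with $\Delta(\mu,\bar p)=O(L)$. By Lemma 1, $f_2=\log(\bar p/\mu)$ satisfies $\mathbb E_{\bar p}e^{6|f_2|}\le e^{O(L)}$. Finally $f=f_1+f_2$, so
$$\mathbb E_\mu e^{2|f|}\le\mathbb E_{\bar p}\,e^{2|f_1|+3|f_2|}\le\big(\mathbb E_{\bar p}e^{4|f_1|}\big)^{1/2}\big(\mathbb E_{\bar p}e^{6|f_2|}\big)^{1/2}\le e^{O(L)}.\qquad∎$$

### 6.2 Proof of Theorem 1

Set $\eta=\epsilon^2/40$ and $w=\eta/k$, so that $L=O(\log(k/\epsilon))$. Call component $j$ *heavy* if $w_j\ge w$. Below, sums over $j$ range over the heavy components.

Run Lemma 6 independently $O(\log(2k))$ times, and let $\mathcal R$ be the union of the lists. With probability at least $0.95$, it contains a suitable reference $\mu^{(j)}$ for every heavy $j$. By Lemma 2, there are polynomials $g_j$ of degree $O(L)$ and coefficient norm $n^{O(L)}$ with
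$$\mathbb E_{\mu^{(j)}}\Big(g_j-\sqrt{P^{(j)}/\mu^{(j)}}\Big)^2\le\eta^2 .$$
Thus $\mathbb E_{\mu^{(j)}}g_j^2\le(1+\eta)^2$. By Cauchy–Schwarz, $\|g_j^2\mu^{(j)}-P^{(j)}\|_1\le3\eta$.

Assume for the moment that references can be sampled and evaluated exactly. Let $\nu$ be the uniform mixture of $\mathcal R$. Let $\Phi$ list the functions $\sqrt{\mu(x)/\nu(x)}\prod_{i\in S}x_i$, for $\mu\in\mathcal R$ and $|S|=O(L)$. Each is bounded by $\sqrt{|\mathcal R|}$. Define
$$F=\sum_jw_jg_j^2\mu^{(j)}.$$
For a small enough $\lambda=n^{-O(L)}$, the function $\eta+F/((1+\eta)^3\nu)$ is feasible in the sense of Lemma 3. Apply that lemma with $\beta=0.01$, and output $Q=G\nu/\mathbb E_\nu G$. Its guarantees give
$$\sum_x\frac{D(x)F(x)}{Q(x)}\le(1+\eta)^5\le1+6\eta .$$

Let $H=\sum_jw_j\min\{g_j^2\mu^{(j)},P^{(j)}\}$. Then $H\le D$ and $H\le F$. The light components have total weight at most $\eta$, so $\sum_xH(x)\ge1-\tau-4\eta$. Hence
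$$\sum_x\frac{(H-Q)^2}{Q}\le(1+6\eta)-2(1-\tau-4\eta)+1=2\tau+14\eta .$$
Using $H\le D$ and Cauchy–Schwarz,
$$\mathrm{TV}(D,Q)=\sum_x(Q-D)_+\le\|Q-H\|_1\le\sqrt{2\tau+14\eta}\le\sqrt{2\tau}+0.6\,\epsilon .$$

For Ising references, we compute approximate normalizing constants once and use them in $\Phi$. This multiplies all features of a given reference by a common function, which can be kept within $1\pm\eta/100$. After rescaling the feasible function accordingly, the bound $1+6\eta$ becomes $1+7\eta$, and the conclusion still holds with error $\sqrt{2\tau}+\epsilon$. Approximate sampling can be made accurate enough to change the law of all the draws by at most $0.01$.

The total time is $n^{O(L)}$. Since $\eta\le G\le n^{O(L)}$, we can sample from $Q$ by rejection from $\nu$, and estimate $\mathbb E_\nu G$ by averaging. ∎

## 7 Statistical Query Lower Bound

*Proof of Proposition 2.* Let $m=\lfloor\log_2k\rfloor$ and $s=100m\le\sqrt n$. At most $2^{0.7m}$ vectors in $\mathbb F_2^s$ have weight at most $m/20$. A nonzero vector lies in the kernel of a random $A\in\mathbb F_2^{m\times s}$ with probability $2^{-m}$. So we can fix an $A$ whose nonzero kernel vectors all have weight greater than $m/20$.

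Choose a random injection $\pi:[s]\to[n]$ and random signs $\sigma\in\{\pm1\}^s$. For $a\in\mathbb F_2^m$, let $z^a_j=\sigma_j(-1)^{(A^\top a)_j}$. Let $D$ be the uniform mixture over $a$ of the product distributions in which $x_{\pi(j)}$ has mean $z^a_j/2$ and all other bits are uniform. These components are admissible.

Let $U$ be the uniform distribution. Apart from the constant term, the Fourier coefficients of $D/U$ are supported on the sets $\pi(v)$ with $v\ne0$ and $Av=0$, and they have magnitude at most $1$. For any query $\phi$ and any such $v$, Parseval's identity gives
$$\mathbb E_\pi|\hat\phi(\pi(v))|\le\binom n{|v|}^{-1/2}\le n^{-|v|/4}\le n^{-m/80}.$$
Hence, for large $n$,
$$\mathbb E_{\pi,\sigma}|\mathbb E_D\phi-\mathbb E_U\phi|\le2^sn^{-m/80}\le n^{-m/100}.$$

Fix the algorithm's randomness, and answer each query with $\mathbb E_U\phi$. The queries and the output $Q$ then do not depend on $(\pi,\sigma)$. Suppose there are at most $n^{m/400}$ queries, each of tolerance at least $n^{-m/400}$. By Markov's inequality, all the answers are valid for $D$ except with probability $n^{-m/200}$.

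Let $B$ be the set of $x$ such that $\sum_jz^a_jx_{\pi(j)}\ge s/4$ for some $a$. By Hoeffding's inequality, $D(B)\ge1-e^{-s/32}\ge0.95$. Over the random signs, any fixed $x$ lies in $B$ with probability at most $2^me^{-s/32}\le0.09$. So $Q(B)\le1/2$ with probability at least $0.82$, and in that case $\mathrm{TV}(D,Q)\ge0.45$. Thus the algorithm fails with probability greater than $1/2$ for some $(\pi,\sigma)$. ∎

## A Proof of Lemma 3

Let $B=\mathbb E_\nu\Phi\Phi^\top$. Estimate $B$ to within $\lambda$ in operator norm, and add $2\lambda I$. With probability at least $1-\beta/2$, polynomially many samples give a matrix $\hat B$ with
$$B+\lambda I\preceq\hat B\preceq B+3\lambda I.$$

Let $\mathcal S=\{S\succeq0:\langle S,\hat B\rangle\le1\}$ and $G_S=\eta+\Phi^\top S\Phi$. Every $S\in\mathcal S$ has trace at most $1/\lambda$. Hence $\eta\le G_S\le K:=1+M/\lambda$ and $\mathbb E_\nu G_S\le1+\eta$. Every feasible $G'$ equals $G_{S'}$ for $S'=\sum_jc_jc_j^\top\in\mathcal S$.

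The function $\Psi(S)=\mathbb E_D\log G_S$ is concave. One sample from $D$ gives an unbiased estimate of its gradient, of norm at most $M/\eta$. The substitution $X=\hat B^{1/2}S\hat B^{1/2}$ turns $\mathcal S$ into $\{X\succeq0:\operatorname{tr}X\le1\}$, and increases gradient norms by a factor of at most $1/\lambda$.

Set $\theta=\eta^3/(2K^2)$ and $\zeta=\theta\eta/2$. Projected stochastic gradient ascent with averaging has expected suboptimality $O(M/(\eta\lambda\sqrt T))$ after $T$ steps [NJLS09]. By Markov's inequality, polynomially many steps give an $S\in\mathcal S$ with $\Psi(S)\ge\max_{\mathcal S}\Psi-\zeta$, with probability at least $1-\beta/2$. We output $G=G_S$.

Let $G'=G_{S'}$ be feasible, and let $z=G'/G-1\in[-1,K/\eta]$. Since $\theta z\ge-1/2$, we have $\log(1+\theta z)\ge\theta z-\theta^2z^2$. Therefore
$$\zeta\ge\Psi\big((1-\theta)S+\theta S'\big)-\Psi(S)=\mathbb E_D\log(1+\theta z)\ge\theta\,\mathbb E_Dz-\theta^2K^2/\eta^2 .$$
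Rearranging gives $\mathbb E_Dz\le\eta$. ∎
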